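# Euclidean Planes and the Convergence of Nonexpansive Semigroups and Viscosity Methods in Reflexive Strictly Convex Banach Spaces with a Weakly Continuous Duality Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a real reflexive strictly convex Banach space with a weakly continuous duality mapping. The gauge can then be taken to be $t^{p-1}$. We study nonexpansive semigroups with a common fixed point on closed convex subsets of $X$, assuming neither compactness nor asymptotic regularity. If $p\neq2$, or if $X$ contains no isometric copy of the Euclidean plane, every orbit is weakly asymptotic to a unique almost periodic trajectory. In continuous time, all orbits of all such semigroups converge weakly if and only if $X$ contains no Euclidean plane. The same condition is necessary and sufficient for the viscosity method with Meir–Keeler contractions to converge strongly to a common fixed point for every such semigroup, whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $t_n\to\infty$. We also apply the results to evolution equations governed by accretive operators.

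**Keywords** Nonexpansive semigroup · Weakly continuous duality mapping · Almost periodic trajectory · Viscosity approximation · Accretive operator

**Mathematics Subject Classification** 47H20 · 47H09 · 47H06 · 47J25 · 46B20

## 1 Introduction

Let $X$ be a real Banach space and $C$ a nonempty closed convex subset of $X$. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(t):t\ge0\}$ of $1$-Lipschitzian self-mappings of $C$ with continuous orbits, such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. We write $Fix(\mathcal S)$ for its set of common fixed points and $\rightharpoonup$ for weak convergence. A *Euclidean plane* in $X$ is a two-dimensional subspace on which the norm comes from an inner product.

Such semigroups describe the solutions of
$$x'(t)+Ax(t)\ni0,\qquad x(0)=x_0,\tag{1.1}$$
where $A$ is accretive. Two basic questions are whether the solutions approach an equilibrium, and whether an equilibrium can be computed from the mappings $T(t)$. The rotations of a Euclidean plane show that some hypothesis is needed.

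In 1967, Opial [18] proved weak convergence of the iterates of an asymptotically regular nonexpansive mapping with a fixed point, in uniformly convex spaces with a weakly continuous duality mapping. Bruck [4] showed that in Hilbert spaces weak asymptotic regularity is necessary and sufficient. Dafermos and Slemrod [7] assumed compactness instead, and showed that relatively compact orbits approach almost periodic ones.

A second line of work puts the hypothesis on the norm. Lyubich [16] related the peripheral spectrum of finite-dimensional linear contractions to Euclidean planes. Lemmens and van Gaans [14] proved that bounded orbits of nonexpansive self-mappings of a strictly convex finite-dimensional space without $1$-complemented Euclidean planes converge to periodic orbits. For finite-dimensional flows, see Duvall and Sontag [10]. Glück [11] showed that the generator of a linear contraction semigroup on a real space without Euclidean planes has no nonzero imaginary eigenvalue, and deduced convergence when the resolvent is compact.

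Without compactness, excluding eigenvalues does not in general give convergence, even for linear semigroups. The remainder in the Jacobs–de Leeuw–Glicksberg decomposition [8] has $0$ as a weak cluster point, but it need not tend weakly to $0$.

On the algorithmic side, Aleyner and Censor [1] and Aleyner and Reich [2] studied Halpern's iteration for *uniformly asymptotically regular* semigroups, that is, those for which $T(t+h)x-T(t)x\to0$ uniformly on bounded sets. Sunthrayuth, Cho and Kumam [19, Theorems 4.5 and 4.6] considered the viscosity schemes
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,\tag{1.2}$$
$$x_{n+1}=T(t_n)\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big),\tag{1.3}$$
where $f$ is a Meir–Keeler contraction and
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad t_n\to\infty.\tag{1.4}$$
Their convergence theorems are stated in uniformly smooth spaces with a weakly continuous duality mapping. They require uniform asymptotic regularity and the demicompactness of some $T(h)$.

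In this paper we determine when these hypotheses on the semigroup can be dropped. We assume that $X$ is reflexive and strictly convex and has a weakly continuous duality mapping, whose gauge can be taken to be $t^{p-1}$. For semigroups with a common fixed point, we prove the following.

* If $p\ne2$, or if $X$ has no Euclidean plane, every orbit is weakly asymptotic to an almost periodic trajectory. This also holds for the iterates of one mapping (Theorem 3.1).
* Under the same assumption, the orbits of a continuous-time semigroup all converge weakly if and only if it has no nonconstant periodic orbit (Theorem 3.6).
* $X$ has no Euclidean plane if and only if all orbits of all continuous-time semigroups converge weakly. This holds if and only if (1.2) and (1.3) always converge strongly to a common fixed point under (1.4) (Theorem 4.2).

The class of spaces includes real and complex $\ell^p$ and the Bergman spaces $A^p$, for $1<p<\infty$. It also includes all $\ell^p$-sums of smooth strictly convex finite-dimensional spaces, which need not be superreflexive. Compared with [19], we add strict convexity and do not use uniform smoothness.

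## 2 Preliminaries

A *gauge* is a continuous increasing bijection $\varphi$ of $[0,\infty)$. Its duality mapping is
$$J_\varphi(x)=\{x^*\in X^*:\langle x,x^*\rangle=\|x\|\varphi(\|x\|),\ \|x^*\|=\varphi(\|x\|)\}.$$
It is *weakly continuous* if it is single-valued and weak-to-weak\* sequentially continuous. In that case $J_\varphi$ is the Gâteaux derivative of $\Phi(\|\cdot\|)$, where $\Phi(t)=\int_0^t\varphi$.

**From now on, $X$ is a real, reflexive, strictly convex Banach space with a weakly continuous duality mapping.**

For the exponent $p$ of the next lemma, put
$$k(u,v)=\|u\|^p+\|v\|^p-\|u-v\|^p,\qquad \delta(u,v)=\frac{\|u\|^p+\|v\|^p}2-\Big\|\frac{u+v}2\Big\|^p.$$
By strict convexity, $\delta(u,v)>0$ for $u\ne v$. The lemma is an elementary consequence of a known identity (see [15]). Formula (2.1) is property $(m_p)$ of Kalton and Werner [12].

**Lemma 2.1** *There is $p\in(1,\infty)$ such that the duality mapping $J$ with gauge $t^{p-1}$ is single-valued, and $k(u,\cdot)$ and $\langle u,J(\cdot)\rangle$ are weakly continuous on bounded sets for each $u$. If a bounded family $(u_\iota)$ converges weakly to $u$ along an ultrafilter, then*
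$$\lim\|u_\iota\|^p=\|u\|^p+\lim\|u_\iota-u\|^p.\tag{2.1}$$

*Proof* If $\dim X<\infty$, every $p$ works. Otherwise, let $w_n\rightharpoonup0$. Then
$$\Phi(\|x+w_n\|)-\Phi(\|w_n\|)=\int_0^1\langle x,J_\varphi(w_n+sx)\rangle\,ds\longrightarrow\Phi(\|x\|).$$
For unit vectors $e$ and $e_n\rightharpoonup0$, and for $a,b\ge0$, this gives $\lim\|ae+be_n\|=\Phi^{-1}(\Phi(a)+\Phi(b))$. The left side is positively homogeneous in $(a,b)$. Hence $s\mapsto\Phi(\lambda\Phi^{-1}(s))$ is additive, and so linear, for each $\lambda>0$. Thus $\Phi(\lambda a)\Phi(1)=\Phi(\lambda)\Phi(a)$, and $\Phi(t)=\Phi(1)t^p$ with $p>1$.

The displayed limit now shows that $k(u,\cdot)$ is weakly sequentially continuous. In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set. This gives both continuity statements. Finally, (2.1) says that $k(-u,u_\iota-u)\to0$. □

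We call $p$ the *exponent* of $X$. If $\dim X<\infty$, we choose $p=3$. In the situation of (2.1), if also $v_\iota\rightharpoonup v$ is bounded, then
$$\lim\delta(u_\iota,v_\iota)=\delta(u,v)+\lim\delta(u_\iota-u,v_\iota-v)\ge\delta(u,v).\tag{2.2}$$

**Lemma 2.2** *Let $(u_n)$ and $(v_n)$ be bounded, with $\delta(u_n,v_n)\to0$. Then $u_n-v_n\rightharpoonup0$. If $u_n+v_n$ is constant, then $\|u_n-v_n\|\to0$.*

*Proof* Along any free ultrafilter, (2.2) shows that the weak limits $u,v$ coincide and that $\delta(u_n-u,v_n-v)\to0$. If $u_n+v_n$ is constant, the last quantity equals $\|u_n-u\|^p$. □

To treat mappings and flows together, let $G=\mathbb Z$ or $G=\mathbb R$, and index semigroups by $G_+=G\cap[0,\infty)$.

**Definition 2.3** An *almost periodic trajectory* of $\mathcal S$ is a bounded mapping $z:G\to C$ such that $T(h)z(\tau)=z(\tau+h)$ for $h\in G_+$ and $\tau\in G$, and whose translates form a relatively compact set in the supremum norm. We denote by $AP(\mathcal S)$ the set of all the values $z(0)$.

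**Lemma 2.4**

(i) *If $z,z'$ are almost periodic trajectories, then $\|z(\tau)-z'(\tau)\|$ is constant. Translates, convex combinations and uniform limits of almost periodic trajectories are almost periodic trajectories.*

(ii) *If $G=\mathbb R$ and $AP(\mathcal S)\ne Fix(\mathcal S)$, then $\mathcal S$ has a nonconstant periodic orbit and $X$ contains a Euclidean plane.*

*Proof* (i) The distance is a monotone almost periodic function, so it is constant. By strict convexity, $T(h)$ is therefore affine on the segment $[z(\tau),z'(\tau)]$. The rest is clear.

(ii) Let $z$ be a nonconstant almost periodic trajectory, and let $\mathbf M$ denote the mean value in $\sigma$. By the uniqueness theorem for Fourier–Bohr coefficients, there is $\omega>0$ for which $a=\mathbf M[z(\sigma)\cos\omega\sigma]$ and $b=\mathbf M[z(\sigma)\sin\omega\sigma]$ are not both zero. The constant $m=\mathbf M[z(\sigma)]$ and the function
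$$\tau\mapsto\mathbf M[(1+\cos\omega\sigma)z(\tau+\sigma)]=m+a\cos\omega\tau+b\sin\omega\tau$$
are uniform limits of convex combinations of translates of $z$. By (i) they are trajectories, and $\|a\cos\theta+b\sin\theta\|$ is a nonzero constant. Hence $a$ and $b$ span a Euclidean plane. □

A mapping $f:C\to C$ is a *Meir–Keeler contraction* if for each $\varepsilon>0$ there is $\varepsilon'>\varepsilon$ such that $\varepsilon\le\|x-y\|<\varepsilon'$ implies $\|f(x)-f(y)\|<\varepsilon$. Such a mapping is nonexpansive, and by the Meir–Keeler theorem it has a unique fixed point.

**Lemma 2.5** (Suzuki [20]) *If $f$ is a Meir–Keeler contraction on a convex set and $\varepsilon>0$, there is $\kappa\in(0,1)$ such that $\|f(x)-f(y)\|\le\kappa\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

**Lemma 2.6** (Xu [22]) *If $T:C\to C$ is nonexpansive and $Fix(T)\neq\emptyset$, there is a nonexpansive retraction $Q:C\to Fix(T)$ with $\langle u-Qu,J(v-Qu)\rangle\le0$ for all $u\in C$ and $v\in Fix(T)$.*

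**Lemma 2.7** (Xu [21]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\sigma_n)a_n+\sigma_n\varepsilon_n$, where $\sigma_n\in(0,1)$, $\sum\sigma_n=\infty$ and $\varepsilon_n\to0$. Then $a_n\to0$.*

For an ultrafilter $W$ on $G$, define ultrafilters $W^-$ and $W^\sharp$ by
$$\lim_{h,W^-}F(h)=\lim_{h,W}F(-h),\qquad\lim_{h,W^\sharp}F(h)=\lim_{h',W}\lim_{h,W}F(h-h').$$
We write $W\to\infty$ if $W$ contains every right half-line. In that case $W^\sharp\to\infty$ as well.

## 3 Main Results

We shall use the hypothesis

**(H)** *the exponent of $X$ is different from $2$, or $X$ contains no Euclidean plane.*

**Theorem 3.1** *Let $X$ be a reflexive strictly convex Banach space with a weakly continuous duality mapping, and assume* (H). *Let $\mathcal S=\{T(t):t\in G_+\}$ be a nonexpansive semigroup on a closed convex set $C\subset X$, with $Fix(\mathcal S)\ne\emptyset$.*

(i) *For every $x\in C$ there is a unique almost periodic trajectory $z$ such that $T(t)x-z(t)\rightharpoonup0$ as $t\to\infty$.*

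(ii) *Let $C_0\subset C$ be bounded, and let $Z\subset C$ be weakly closed and disjoint from $AP(\mathcal S)$. There is $N$ such that, for every $x\in C_0$, the set $\{t:T(t)x\in Z\}$ is covered by $N$ intervals of length $2$.*

The proof rests on four lemmas. The first is linear, and (H) enters only through it. It uses $L^p$-projections (see [3]). Its last step is the argument of Weil's classical lemma on cyclic and one-parameter subgroups of locally compact groups.

**Lemma 3.2** *Assume* (H). *Let $(R_h)_{h\in G}$ be a strongly continuous group of linear isometries of a closed subspace $E\subset X$. If $W_0\to\infty$ and $y\in E$, then the weak limit $w$ of $R_hy$ along $W_0^\sharp$ has a relatively compact orbit.*

*Proof* We may assume $\dim E\ge2$. For any ultrafilter $W$ on $G$, let $V$ and $V'$ be the weak operator limits of $R_h$ along $W$ and $W^-$, and put $B=B_W=V'V$. All limits of this kind commute, because multiplication is separately continuous. Hence $B$ is the limit along both $W^\sharp$ and $(W^\sharp)^-$.

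First, we show that
$$B^2=B,\qquad\|Va\|=\|Ba\|,\qquad\|a\|^p=\|Ba\|^p+\|a-Ba\|^p\quad(a\in E).\tag{3.1}$$
From $k(R_ha,b)=k(a,R_{-h}b)$ we get $k(Va,b)=k(a,V'b)$. With $b=sVa$ and $s\in\mathbb R$, this reads
$$\|a-sBa\|^p=\|a\|^p-\|Va\|^p-\beta|s|^p+|1-s|^p\|Va\|^p,\tag{3.2}$$
where $\beta=\|Va\|^p-\|Ba\|^p\ge0$.

*Case 1* $p\ne2$. The left side of (3.2) is convex in $s$. Differentiating twice gives $\beta s^{p-2}\le(1-s)^{p-2}\|Va\|^p$ for $0<s<1$. Let $s\to0$ if $p<2$, and $s\to1$ if $p>2$. We obtain $\beta=0$, which is the second identity in (3.1). Taking $s=1$ in (3.2) gives the third. The second identity for $W^\sharp$ says that $\|Ba\|=\|B^2a\|$. The third identity, applied to $Ba$, then gives $B^2a=Ba$.

*Case 2* $p=2$ and $X$ has no Euclidean plane. By (3.2), the squared norm is a quadratic form on the span of $a$ and $Ba$. So $Ba$ is always a multiple of $a$, and $B=\lambda I$. Comparing the linear terms in (3.2) gives $\|Va\|^2=\lambda\|a\|^2$, so $0\le\lambda\le1$. The identity $k(Va,b)=k(a,V'b)$ for $W^\sharp$ gives $k(\lambda a,b)=k(a,\lambda b)$. If $0<\lambda<1$, then
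$$k(a,b)=k(\lambda^na,\lambda^{-n}b)=\lambda^{-2n}k(\lambda^{2n}a,b)\longrightarrow2\langle a,Jb\rangle.$$
Thus the symmetric function $k$ is bilinear on $E$, and $E$ is a Hilbert space, a contradiction. Hence $B\in\{0,I\}$, and (3.1) holds.

Next, we decompose $w$. Put $E_0=B_{W_0}E$, so that $w\in E_0$. Let $\mathfrak A$ be the Boolean algebra generated by the commuting projections $B_W$. By (3.1), $\|v\|^p=\sum\|P_iv\|^p$ for every finite partition $(P_i)$ of the identity in $\mathfrak A$. Hence $\mu(P)=\|Pw\|^p$ defines a Radon measure on the Stone space of $\mathfrak A$. The assignment $1_P\mapsto Pw$ extends to a linear isometry $\Theta:L^p(\mu)\to E_0$ with $P\Theta(g)=\Theta(1_Pg)$.

The measure $\mu$ is purely atomic. This is clear in Case 2. In Case 1, a nonatomic part $\Omega_0$ of positive measure would carry a weakly null Rademacher sequence $(r_n)$ with $\|1_{\Omega_0}+r_n\|^p=2^{p-1}\mu(\Omega_0)$. But (2.1) requires the limit $2\mu(\Omega_0)$.

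Therefore $w$ is a convergent sum of vectors $v\in E_0$ such that $B_Wv\in\{0,v\}$ for every $W$. The vectors with relatively compact orbit form a closed subspace. So it suffices to treat one such $v$, with $\|v\|=1$.

Finally, by (3.1), every point of the weak closure of the orbit of $v$ has norm $0$ or $1$. Let $K$ be the set of points $u$ of that closure with $\langle u,Jv\rangle\ge1/2$. By (2.1), the weak and norm topologies agree on the unit sphere. Hence $K$ is norm compact and lies in the norm closure of the orbit.

For each $u\in K$ there is therefore $h\in G$ with $\langle R_hu,Jv\rangle>1/2$. We may take $h\ge1$, since $R_{h'}u\rightharpoonup u$ along $W_0^\sharp$. By compactness, we may take $h\in[1,L]$ with $L$ independent of $u$. The forward orbit of $v$ thus returns to $K$ with gaps at most $L$, and lies in the compact set $\{R_hu:0\le h\le L,\ u\in K\}$. The backward orbit is isometric to the forward orbit, so it is relatively compact too. □

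We turn to the nonlinear semigroup. In Lemmas 3.3–3.5, $C$ is bounded with diameter $D$, and $0\in Fix(\mathcal S)$. Fix times $t_{i,n}\in G_+$ with $t_{i+1,n}\ge t_{i,n}+1$ for all $i,n\ge1$. Fix also a free ultrafilter $U$ on $\mathbb N$, and write
$$\operatorname{Lim}=\lim_{i,U}\lim_{n,U}.$$
This is the limit along an ultrafilter on $\mathbb N^2$, so (2.1) and (2.2) apply to it.

A *bundle* is a sequence $a=(a_n)$ of orbits $a_n(t)=T(t-t_{j,n})c_n$, $t\ge t_{j,n}$, where $c_n\in C$ and $j$ does not depend on $n$. For $\tau\in G$ and large $i$, put $a_{i,n}(\tau)=a_n(t_{i,n}+\tau)$. The *profile* of $a$ is the function
$$Y_a(\tau)=\text{weak-}\operatorname{Lim}a_{i,n}(\tau),\qquad\tau\in G.$$
Let $\mathcal Y\subset C^G$ be the closure of the set of profiles in the topology of pointwise norm convergence. The midpoint construction in the next proof is adapted from Bruck's proof of the nonlinear ergodic theorem [5].

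**Lemma 3.3** *Let $Y,Y'\in\mathcal Y$, and let $z$ be an almost periodic trajectory.*

(P1) *$\mathcal Y$ is convex, translation invariant and closed under pointwise weak limits, and $z\in\mathcal Y$.*

(P2) *The function $\tau\mapsto k(Y(\tau)-z(\tau),Y'(\tau)-z(\tau))$ is nondecreasing. In particular, so is $\|Y(\tau)-z(\tau)\|$.*

(P3) *For $c\in C$, $\tau\in G$ and $h\in G_+$,*
$$\|Y(\tau+h)-T(h)c\|^p-\|Y(\tau)-c\|^p\le\|Y(\tau+h)-z(\tau+h)\|^p-\|Y(\tau)-z(\tau)\|^p.$$

(P4) *Let $r,M\in\mathbb N$, $r\varepsilon>D^p$, $N=2^rM$, and $g_1,\dots,g_N\in\mathcal Y-\mathcal Y$. Write $g_I=|I|^{-1}\sum_{i\in I}g_i$. There are adjacent intervals $I<I'$ in $\{1,\dots,N\}$, of equal length at least $M$, such that $\delta(g_I(\tau),g_{I'}(\tau))\le\varepsilon$ for all $\tau\in G$.*

*Proof* For bundles $a,b$, the function $\|a_n(t)-b_n(t)\|$ is nonincreasing in $t$. Also $t_{i-l,n}\le t_{i,n}+\tau\le t_{i+l,n}$ when $i>l\ge|\tau|$. Hence the ordinary limit
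$$d(a,b)=\lim_{i\to\infty}\lim_{n,U}\|a_{i,n}(\tau)-b_{i,n}(\tau)\|$$
exists and does not depend on $\tau$. A translate of a bundle is a bundle after $j$ is increased. So $\mathcal Y$ is translation invariant, and $d$ is invariant under simultaneous translation.

First, we show that $z$ is a profile. Put $\theta_{i,n}=t_{i,n}-t_{1,n}$, and let $z'=\operatorname{Lim}z(\cdot-\theta_{i,n})$ in the supremum norm. The bundle $e_n(t)=z'(t-t_{1,n})$ satisfies $\operatorname{Lim}\|e_{i,n}(\tau)-z(\tau)\|=0$. Thus $Y_e=z$. Moreover, by (2.1), every bundle $a$ satisfies
$$\rho_a(\tau):=\operatorname{Lim}\|a_{i,n}(\tau)-Y_a(\tau)\|^p=d(a,e)^p-\|Y_a(\tau)-z(\tau)\|^p.\tag{3.3}$$

Next, we prove (P2) and (P3). The quantity $\|a_{i,n}(\tau)-b_{i',n'}(\tau)\|^p$ is nonincreasing in $\tau$. Apply $\operatorname{Lim}$ in $(i',n')$ and then in $(i,n)$. By (2.1),
$$\|Y_a(\tau)-Y_b(\tau)\|^p+\rho_a(\tau)+\rho_b(\tau)$$
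is nonincreasing. Similarly, $\|a_{i,n}(\tau+h)-T(h)c\|\le\|a_{i,n}(\tau)-c\|$ gives
$$\|Y_a(\tau+h)-T(h)c\|^p+\rho_a(\tau+h)\le\|Y_a(\tau)-c\|^p+\rho_a(\tau).$$
Substituting (3.3) gives (P2) and (P3) for profiles. Both pass to pointwise norm limits.

Next, we prove convexity. For bundles $a,b$ and large $l$, define the bundle
$$m^l_n(t)=T(t-t_{l,n})\Big(\frac{a_{l,n}(0)+b_{l,n}(0)}2\Big).$$
Both $d(m^l,a)$ and $d(m^l,b)$ are at most $\frac12\lim_{n,U}\|a_{l,n}(0)-b_{l,n}(0)\|$, which tends to $d(a,b)/2$ as $l\to\infty$. By (2.2), at each $\tau$,
$$0\le\delta(Y_{m^l}-Y_a,\,Y_b-Y_{m^l})\le\frac{d(m^l,a)^p+d(m^l,b)^p}2-\Big(\frac{d(a,b)}2\Big)^p\longrightarrow0.$$
Lemma 2.2 gives $Y_{m^l}\to(Y_a+Y_b)/2$ pointwise in norm. So $\mathcal Y$ is a closed convex subset of the locally convex space $X^G$. It is therefore closed for the weak topology of that space, which is the topology of pointwise weak convergence. This proves (P1).

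Finally, we prove (P4). Let $m'^l$ be formed in the same way from bundles $a',b'$. Nonexpansiveness and (2.2) give
$$\begin{aligned}\lim_{l,U}d(m^l,m'^l)^p&\le\operatorname{Lim}\Big\|\frac{a_{i,n}(0)-a'_{i,n}(0)+b_{i,n}(0)-b'_{i,n}(0)}2\Big\|^p\\&\le\frac{d(a,a')^p+d(b,b')^p}2-\delta\big(Y_a(0)-Y_{a'}(0),\,Y_b(0)-Y_{b'}(0)\big).\end{aligned}\tag{3.4}$$
For $g\in\mathcal Y-\mathcal Y$, put
$$\Psi(g)=\sup_{\mathcal O}\ \inf\{d(a,a')^p:Y_a-Y_{a'}\in\mathcal O\},$$
where $\mathcal O$ runs over the open neighbourhoods of $g$ for pointwise norm convergence. Then $0\le\Psi\le D^p$, and $\Psi$ is translation invariant. We claim that
$$\Psi\Big(\frac{g+g'}2\Big)\le\frac{\Psi(g)+\Psi(g')}2-\delta(g(\tau),g'(\tau))\qquad(\tau\in G).\tag{3.5}$$

It suffices to take $\tau=0$. Let $\mathcal O$ be an open neighbourhood of $(g+g')/2$, and let $\eta>0$. Choose bundles with $d(a,a')^p\le\Psi(g)+\eta$ and $d(b,b')^p\le\Psi(g')+\eta$. We can take $Y_a-Y_{a'}$ and $Y_b-Y_{b'}$ so close to $g$ and $g'$ that their mean lies in $\mathcal O$, and that the $\delta$-term in (3.4) is at least $\delta(g(0),g'(0))-\eta$. Then $Y_{m^l}-Y_{m'^l}\in\mathcal O$ for large $l$, so (3.4) yields (3.5).

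Now divide $\{1,\dots,N\}$ into $2^r$ intervals of length $M$, and merge neighbouring pairs $r$ times. If (P4) failed, (3.5) would show that each round lowers the average of $\Psi(g_I)$ by at least $\varepsilon$. This is impossible, since $r\varepsilon>D^p$. □

**Lemma 3.4** *Assume* (H). *For every $Y\in\mathcal Y$ there is an almost periodic trajectory $z$ such that $Y(\tau)-z(\tau)\rightharpoonup0$ as $\tau\to-\infty$.*

*Proof* For an ultrafilter $W$ on $G$, let $(WY)(\tau)$ be the weak limit of $Y(\tau+h)$ along $W$. By (P1), this defines an affine self-mapping of $\mathcal Y$ which commutes with translations.

First, we show by a double limit argument that any two of these mappings commute. Suppose not. After a translation, there are $Y\in\mathcal Y$ and $x^*\in X^*$ such that the two iterated limits $\alpha,\beta$ of $x^*(Y(h+h'))$ differ. Put $\gamma=|\alpha-\beta|/3$. Choosing $h_1,h'_1,h_2,h'_2,\dots$ in turn, we can arrange that $x^*(Y(h_i+h'_j))$ is within $\gamma$ of $\alpha$ for $i\le j$, and within $\gamma$ of $\beta$ for $i>j$.

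Apply (P4) to $g_i=Y(\cdot+h_i)$, and evaluate at $\tau=h'_j$, where $j=\max I$. For every $\varepsilon>0$ we obtain $u,v\in C$ with $\delta(u,v)\le\varepsilon$ and $|x^*(u-v)|\ge\gamma$. This contradicts Lemma 2.2.

Now let $W\to\infty$, and put $B=B_W=WW^-=W^-W$. Both $W^\sharp$ and $(W^\sharp)^-$ act on $\mathcal Y$ as $B$. If $z$ is an almost periodic trajectory, then $z(\cdot-h)\to W^-z$ uniformly along $W$, and hence $Bz=z$.

Apply (P2) to $Y(\cdot-h)$, $Y'$ and $z(\cdot-h)$ at the times $\sigma\le\tau+h$. We get
$$k\big(Y(\sigma-h)-z(\sigma-h),\,Y'(\sigma)-z(\sigma-h)\big)\le k\big(Y(\tau)-z(\tau),\,Y'(\tau+h)-z(\tau)\big).$$
On bounded sets, $k$ is Lipschitzian and separately weakly continuous. Passing to the limit along $W$ gives, for all $\sigma,\tau\in G$,
$$k\big((W^-Y-W^-z)(\sigma),\,(Y'-W^-z)(\sigma)\big)\le k\big((Y-z)(\tau),\,(WY'-z)(\tau)\big).\tag{3.6}$$

Next, we show that $B^2Y$ is an almost periodic trajectory. Using (3.6) with $W^\sharp$ and $z=0$, we have
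$$k(BY(\sigma),Y'(\sigma))\le k(Y(\tau),BY'(\tau)).$$
Interchanging $(Y,\tau)$ with $(Y',\sigma)$ shows that equality holds. Replacing $Y$ by $BY$, we find that $k(BY(\tau),BY'(\tau))$ does not depend on $\tau$. Hence $\|BY(\tau)\|$ and $\|BY(\tau)-BY'(\tau)\|$ are constant.

The set $B\mathcal Y$ is convex and contains $0$, so each function $g$ in its linear span is a multiple of a difference of two of its elements. Thus $\|g(\tau)\|$ is constant. Consequently $R_hg(0)=g(h)$ defines a group of linear isometries on the closure $E\subset X$ of the set of values $g(0)$.

Applying (P3) to $BY$, with $z=0$ and $c=BY(\tau)$, gives $BY(\tau+h)=T(h)BY(\tau)$. So the elements of $B\mathcal Y$ are trajectories of $\mathcal S$, and $(R_h)$ is strongly continuous. The vector $B^2Y(0)$ is the weak limit of $R_hBY(0)$ along $W^\sharp$. By Lemma 3.2 its orbit is relatively compact, so $B^2Y$ is an almost periodic trajectory.

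Finally, take $Y'=W^-Y$ and $\sigma=\tau$ in (3.6):
$$2\|(W^-Y-W^-z)(\tau)\|^p\le k\big((Y-z)(\tau),\,(BY-z)(\tau)\big).\tag{3.7}$$
Use (3.7) with $W^\sharp$ in place of $W$ and with $z=B^2Y$. The right side vanishes, so $BY=Bz=z$. Thus $BY$ itself is an almost periodic trajectory. Now (3.7) for $W$, with $z=BY$, gives $W^-Y=W^-z$.

This $z$ does not depend on $W$. Indeed, for $W_1,W_2\to\infty$,
$$B_{W_1}Y=B_{W_2}B_{W_1}Y=B_{W_1}B_{W_2}Y=B_{W_2}Y.$$
So $Y(-h)-z(-h)\rightharpoonup0$ along every $W\to\infty$, as required. □

The upper estimate (3.10) below follows the method used for the Blum–Hanson property by Müller and Tomilov [17] and by Lefèvre, Matheron and Primot [13].

**Lemma 3.5** *Assume* (H). *For every sequence $(x_n)$ in $C$, the point $\text{weak-}\operatorname{Lim}T(t_{i,n})x_n$ belongs to $AP(\mathcal S)$.*

*Proof* Let $Y$ be the profile of the bundle $a_n(t)=T(t)x_n$. Let $z$ be given by Lemma 3.4, and put $g=Y-z$. It suffices to show that $g(0)=0$. Suppose the contrary.

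Put $\ell=\operatorname{Lim}\|T(t_{i,n})x_n-z(0)\|$. For $0<\lambda<1$, (2.1) gives
$$\operatorname{Lim}\|T(t_{i,n})x_n-z(0)-\lambda g(0)\|^p=\ell^p-\big(1-(1-\lambda)^p\big)\|g(0)\|^p.$$
Since $p>1$, we can fix a small $\lambda$ and then $\eta\in(0,\ell/3)$ with the following property. For $U$-almost all $i$, and then for $U$-almost all $n$, the point $v=T(t_{i,n})x_n$ satisfies
$$\|v-z(0)\|>\ell-\eta,\qquad\|v-z(0)-\lambda g(0)\|^p+\lambda^pD^p<(\ell-3\eta)^p.\tag{3.8}$$

We choose further constants in the following order.

* Take $\varepsilon>0$ such that $\delta(u,u')>\varepsilon$ whenever $\eta\le\|u\|\le D$ and $\|u'\|\le\eta/2$. This is possible by the strict convexity of $t^p$.
* Take $M$ with $(D^p+1)M^{1-p}\le(\eta/2)^p$.
* Take $r>D^p/\varepsilon$, and put $N=2^rM$.
* Take $L>0$ such that $\|g(0)+w\|^p\le D^p+1+\|w\|^p$ whenever $w$ is a sum of at most $N$ values $g(\tau)$ with $\tau\le-L$. This is possible by Lemmas 2.1 and 3.4.

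Any finite number of the indices $i$ admissible in (3.8) have a common admissible $n$. Also, the range of $z$ is totally bounded. By the pigeonhole principle, there are $n$ and times $s_1<\dots<s_N$, with gaps at least $L$, such that every $v_i=T(s_i)x_n$ satisfies (3.8) and
$$\|z(s_m-s_i)-z(0)\|=\|z(s_m)-z(s_i)\|<\eta\qquad(1\le i,m\le N).$$
Apply (P4) to $g_i=g(\cdot-s_i)$. Let $I<I'$ be the resulting intervals, and put $m=\max I$.

First, we bound $g_I(s_m)$ from below. For $i\in I$, apply (P3) to $z+\lambda g\in\mathcal Y$ with $\tau=0$, $c=v_i$ and $h=s_m-s_i$. By (3.8),
$$\|z(h)+\lambda g(h)-v_m\|<\ell-3\eta.$$
Hence $\|z(0)+\lambda g_i(s_m)-v_m\|<\ell-2\eta$. Averaging over $I$ and using $\|v_m-z(0)\|>\ell-\eta$, we get
$$\|g_I(s_m)\|\ge\eta/\lambda\ge\eta.\tag{3.9}$$

Next, we bound $g_{I'}(s_m)$ from above. For $j\in I'$, put $F_j=\sum_{l\in I',\,l\ge j}g_l$, and let $F_{\max I'+1}=0$. By (P1) and Lemma 2.4, $F_j$ is a multiple of the difference between an element of $\mathcal Y$ and an almost periodic trajectory. So $\|F_j(\tau)\|$ is nondecreasing, by (P2). The choice of $L$ gives
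$$\|F_j(s_{j-1})\|^p\le\|F_j(s_j)\|^p=\|g(0)+F_{j+1}(s_j)\|^p\le D^p+1+\|F_{j+1}(s_j)\|^p.$$
By induction, $\|F_{m+1}(s_m)\|^p\le|I'|(D^p+1)$. Since $|I'|\ge M$,
$$\|g_{I'}(s_m)\|\le\eta/2.\tag{3.10}$$

By (3.9) and (3.10), $\delta(g_I(s_m),g_{I'}(s_m))>\varepsilon$. This contradicts the choice of $I$ and $I'$. □

*Proof of Theorem 3.1* After a translation, $0\in Fix(\mathcal S)$. The intersections of $C$ with closed balls about $0$ are invariant, and the preceding lemmas apply to them.

(ii) Suppose that no $N$ works. Then for every $n$ there are $x_n\in C_0$ and times $t_{1,n}<\dots<t_{n,n}$, with gaps at least $1$, such that $T(t_{i,n})x_n\in Z$. Put $t_{i,n}=t_{n,n}+i-n$ for $i>n$. The point in Lemma 3.5 then lies in both $Z$ and $AP(\mathcal S)$, a contradiction.

(i) Every sequence tending to $\infty$ has a subsequence $(t_i)$, with gaps at least $1$, such that $T(t_i)x\rightharpoonup y$ for some $y$. By Lemma 3.5 with $t_{i,n}=t_i$ and $x_n=x$, we have $y=z_0(0)$ for an almost periodic trajectory $z_0$. Along a further subsequence, $z_0(\cdot-t_i)$ converges uniformly to an almost periodic trajectory $z$. Then $z(t_i)\to y$, so $T(t_i)x-z(t_i)\rightharpoonup0$.

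The limit $\Delta(z')=\lim_{t\to\infty}\|T(t)x-z'(t)\|$ exists for every almost periodic trajectory $z'$. Pass to a subsequence along which $z(t_i)-z'(t_i)$ converges in norm. Then (2.1) and Lemma 2.4 give
$$\Delta(z')^p=\Delta(z)^p+\|z-z'\|_\infty^p.$$
So $z$ is the unique minimizer of $\Delta$, and it does not depend on the original sequence. This proves both convergence and uniqueness. □

**Theorem 3.6** *Let $X$, $C$ and $\mathcal S$ be as in Theorem 3.1, including* (H), *and let $G=\mathbb R$. The following are equivalent:*

(a) *$\mathcal S$ has no nonconstant periodic orbit;*

(b) *$AP(\mathcal S)=Fix(\mathcal S)$;*

(c) *every orbit of $\mathcal S$ converges weakly to a point of $Fix(\mathcal S)$.*

*All three statements hold if $X$ contains no Euclidean plane.*

*Proof* Lemma 2.4(ii) gives (a)⇒(b). It also gives (b) when $X$ has no Euclidean plane. Theorem 3.1(i) gives (b)⇒(c), and (c)⇒(a) is clear. □

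*Remark 3.7* Hypothesis (H) cannot be omitted. Let $\mu$ be the Cantor measure, and let $T(t)$ be multiplication by $e^{it\xi}$ on $L^2(\mu;\mathbb C)$, regarded as a real Hilbert space. Since $\mu$ has no atoms, $AP(\mathcal S)=\{0\}$. But $T(t)1$ is not weakly null, because $\hat\mu$ does not vanish at infinity.

Nor does Theorem 3.1 extend to $L^p[0,1]$ with $p\neq2$, where the duality mapping is not weakly continuous. The Koopman group of a weakly mixing, nonmixing flow is a counterexample.

We do not know whether strict convexity can be removed.

## 4 Application to Viscosity Approximation

In this section and the next, $G=\mathbb R$. The uniform bound in Theorem 3.1(ii) takes the place of uniform asymptotic regularity.

**Theorem 4.1** *Let $X$, $C$ and $\mathcal S$ be as in Theorem 3.1, including* (H), *and suppose that $\mathcal S$ has no nonconstant periodic orbit. Let $f:C\to C$ be a Meir–Keeler contraction. Let $\alpha_n\in(0,1)$ and $t_n>0$ satisfy*

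(C1) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(C2) *$\alpha_n/t_n\to0$.*

*Then, for every $x_1\in C$, the sequences defined by* (1.2) *and by* (1.3) *converge strongly to a point $q\in Fix(\mathcal S)$ which satisfies*
$$\langle f(q)-q,J(v-q)\rangle\le0,\qquad\forall v\in Fix(\mathcal S).\tag{4.1}$$

*Proof* A fixed point of $T(1)$ has a periodic orbit, so $Fix(T(1))=Fix(\mathcal S)$. Let $Q$ be the retraction of Lemma 2.6. The Meir–Keeler contraction $Q\circ f$ has a fixed point $q$, and $q$ satisfies (4.1). Put $u=f(q)$. We begin with (1.2).

First, we show that the sequence given by $y_1=x_1$ and $y_{n+1}=\alpha_nu+(1-\alpha_n)T(t_n)y_n$ converges to $q$. Choose $R>0$ such that $C_0=\{v\in C:\|v-q\|\le R\}$ contains $u$ and $x_1$. Then all $y_n$ lie in $C_0$. Put $b_n=\|y_n-q\|^p$ and $\gamma(v)=p\langle u-q,J(v-q)\rangle$. The subdifferential inequality gives
$$b_{n+1}\le(1-\alpha_n)b_n+\alpha_n\gamma(y_{n+1}).\tag{4.2}$$
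The function $\gamma$ is weakly continuous on the weakly compact set $C_0$. Hence it is uniformly continuous for the norm on $C_0$, and $|\gamma|\le\Gamma$ there for some $\Gamma$.

Fix $\varepsilon>0$. By (4.1) and Theorem 3.6, the weakly closed set $Z=\{v\in C_0:\gamma(v)\ge\varepsilon\}$ is disjoint from $AP(\mathcal S)$. Let $N$ be given by Theorem 3.1(ii). Choose $\beta>0$ such that $|\gamma(v)-\gamma(v')|\le\varepsilon$ whenever $v,v'\in C_0$ and $\|v-v'\|\le4R\beta$. By (C1), the sufficiently large integers can be divided into consecutive finite blocks, on each of which $\beta\le\sum\alpha_n\le2\beta$.

Consider a block which starts at $m$, and put $s_n=t_m+\dots+t_n$. For $n$ in the block,
$$\|y_{n+1}-T(s_n)y_m\|\le2R\sum_{l=m}^n\alpha_l\le4R\beta.$$
Hence $\gamma(y_{n+1})\le2\varepsilon$, unless $s_n$ belongs to one of $N$ intervals of length $2$. The indices belonging to one such interval are consecutive, and apart from the first of them, their $t_n$ add up to at most $2$. So the exceptional indices of the block satisfy
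$$\sum\alpha_n\le e_m:=N\Big(\sup_{n\ge m}\alpha_n+2\sup_{n\ge m}\frac{\alpha_n}{t_n}\Big),$$
and $e_m\to0$. Iterating (4.2), we obtain for every $n$ in the block
$$(b_{n+1}-2\varepsilon)^+\le(b_m-2\varepsilon)^+\prod_{l=m}^n(1-\alpha_l)+\Gamma e_m.$$
Over a whole block the product is at most $e^{-\beta}$. Thus $(b_m-2\varepsilon)^+\to0$ along the first indices of the blocks, and then along all indices. Since $\varepsilon$ is arbitrary, $y_n\to q$.

Next, we compare $x_n$ with $y_n$, following Suzuki [20]. Put $d_n=\|x_n-y_n\|$, and fix $\varepsilon>0$. With $\kappa$ from Lemma 2.5,
$$\|f(x_n)-u\|\le\kappa d_n+(1-\kappa)\varepsilon+\|y_n-q\|.$$
Since $d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\|f(x_n)-u\|$, it follows that
$$(d_{n+1}-\varepsilon)^+\le\big(1-(1-\kappa)\alpha_n\big)(d_n-\varepsilon)^++\alpha_n\|y_n-q\|.$$
By Lemma 2.7, $\limsup d_n\le\varepsilon$. Hence $x_n\to q$.

Finally, for (1.3), put $v_n=\alpha_nu+(1-\alpha_n)y_n$ and $y_{n+1}=T(t_n)v_n$. Then (4.2) holds with $\gamma(v_n)$ in place of $\gamma(y_{n+1})$. On a block, $\|v_n-T(s_{n-1})y_m\|\le4R\beta$, where $s_{m-1}=0$. In counting the exceptional indices, we now set aside the last index of each interval instead of the first. The rest of the proof is unchanged. □

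**Theorem 4.2** *Let $X$ be a reflexive strictly convex Banach space with a weakly continuous duality mapping. Consider all continuous-time nonexpansive semigroups with a common fixed point on closed convex subsets of $X$. The following are equivalent:*

(a) *$X$ contains no Euclidean plane;*

(b) *every orbit of every such semigroup converges weakly;*

(c) *for every such semigroup, every Meir–Keeler contraction $f$, every starting point and all parameters satisfying* (1.4), *the sequence* (1.2) *converges strongly to a common fixed point;*

(d) *the same holds for* (1.3).

*Proof* Conditions (1.4) imply (C1) and (C2). So (a) implies (b), (c) and (d), by Theorems 3.6 and 4.1.

Conversely, let $C$ be a Euclidean plane in $X$, and let $T(t)$ be its rotation through the angle $t$. Then $Fix(\mathcal S)=\{0\}$, and (b) fails. Take $t_n=2\pi n$, $x_1\ne0$ and $f\equiv x_1$. Both (1.2) and (1.3) are then constantly equal to $x_1$, so (c) and (d) fail. □

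## 5 Application to Evolution Equations

An operator $A:D(A)\subset X\to2^X$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ for $u\in Ax$ and $v\in Ay$. As in [19], suppose that
$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)\tag{5.1}$$
for some closed convex set $C$, and write $J_r^A=(I+rA)^{-1}$.

By the Crandall–Liggett theorem [6], $T(t)x=\lim_n(J^A_{t/n})^nx$ defines a nonexpansive semigroup on $\overline{D(A)}$. Its orbits are the *mild solutions* of (1.1). They satisfy the standard integral inequality
$$\|T(t)x-y\|^p-\|x-y\|^p\le p\int_0^t\langle v,J(y-T(s)x)\rangle\,ds,\qquad v\in Ay.\tag{5.2}$$

**Theorem 5.1** *Let $X$ be a reflexive strictly convex Banach space with a weakly continuous duality mapping, and assume* (H). *Let $A$ be accretive, satisfy* (5.1), *and have a zero. Then every mild solution of* (1.1) *is weakly asymptotic to a unique almost periodic mild solution. If there is no nonconstant periodic mild solution, and in particular if $X$ contains no Euclidean plane, then every mild solution converges weakly to a zero of $A$.*

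*Proof* First, we show that $\overline{D(A)}$ is convex. Let $x,y\in\overline{D(A)}$ and $m=(x+y)/2$. As $r\to0$, we have $J^A_rx\to x$ and $J^A_ry\to y$. Since $J^A_r$ is nonexpansive, $\delta(J^A_rm-x,\,y-J^A_rm)\to0$. By Lemma 2.2, $J^A_rm\to m$, so $m\in\overline{D(A)}$.

Next, we show that $Fix(\mathcal S)=A^{-1}0$. Zeros of $A$ are clearly fixed. If $x$ is fixed, apply (5.2) with $y=J^A_1x$ and $v=x-y$. This gives $0\le-pt\|x-y\|^p$, so $x=y$ and $0\in Ax$.

The conclusions now follow from Theorems 3.1 and 3.6. □

The last example shows that weak convergence cannot be improved to strong convergence in these results. It also shows that Theorem 4.1 covers semigroups which are not asymptotically regular.

*Example 5.2* Let $1<p<\infty$, with $p$ not an even integer. Let $X$ be the space of real sequences with $\|u\|^p=\sum_{j\ge1}|u_j|^p/j<\infty$. It is isometric to $\ell^p$, so it contains no Euclidean plane [9, Corollary 1.8]. The system $u_j'=j(u_{j-1}-u_j)$, with $u_0=0$, generates the semigroup
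$$(T(t)u)_j=\sum_{i=1}^j\binom ji e^{-it}(1-e^{-t})^{j-i}u_i.$$
These operators are contractions for the supremum norm and for the norm $\sum|u_j|/j$. By interpolation they are contractions on $X$.

For the first unit vector $e$, we have $(T(t)e)_j=je^{-t}(1-e^{-t})^{j-1}$. Put $\psi(s)=se^{-s}$. Passing from Riemann sums to integrals gives
$$\liminf_{t\to\infty}\|T(t+h)e-T(t)e\|^p\ge\int_0^\infty|\psi(e^{-h}s)-\psi(s)|^p\,\frac{ds}s>0\qquad(h>0).$$
So this orbit is not asymptotically regular and does not converge in norm. Nevertheless, by Theorem 4.2, both (1.2) and (1.3) converge strongly under (1.4).
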